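# Labels for Free: When Activity Graphs are Lossless

Claude

*Autonomous unpublished manuscript*

***Abstract*—Graph-based anomaly detectors replace the flows of a host by a layered graph that keeps one total per edge. This activity graph has been described as lossless. In the worst case it is not, and splitting it into the fewest flows is NP-hard.**

**In this paper, we determine when it is lossless for random traffic whose header fields may be correlated. We prove that, once flow sizes carry logarithmically many random bits, almost all flow labels and sizes can be recovered up to the same load as if the labels were given. For balanced traffic, the sharp threshold is that of random XORSAT. With four fields of r values each, it equals 2.7538r² flows, against 3.907r for per-field volumes. With six uniform fields and polylogarithmically many bits, recovery is exact. We also give polynomial-time decoders which, without any label, reach the thresholds of peeling and, for sizes with polynomially many bits, of Gaussian elimination.**

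## I. Introduction

A detector can only find what its input preserves. In the *Nadege* framework of Lesfari and Giroire [1], which builds on the host profiles of [2], this input is an *activity graph*. Each header field forms a layer, each flow is a path across the layers, and each edge records the packets or bytes of the flows that use it. The authors count a lossless representation of the flows among its main advantages, and argue that it exposes traffic that volume statistics hide.

This claim cannot hold for all traffic: two flows of equal size that cross at a node can exchange their tails without changing any total. The question is how much traffic an activity graph can hold before its flows are lost.

There is a natural upper limit. A decoder that is told the *labels* of the flows, that is, their paths, only has to solve a linear system for their sizes. It fails when the paths are far from linearly independent. Without labels the task looks much harder. With $f$ fields of $r$ values, there are $r^f$ unknowns and only $(f-1)r^2$ equations.

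We show that the two tasks have the same threshold. The key is a rigidity property of the space spanned by the true paths. If an adversary enlarges this space by a small linear number of dimensions, almost every true path remains independent of all other paths inside it.

We make the following contributions.

- We prove that labelled and unlabelled decoding have the same threshold for all *diffuse* traffic, without assuming independent fields. Every near-minimum decomposition of the graph is then nearly correct, even after adversarial flows are injected.
- We design a polynomial-time decoder that uses only integer relations between edge totals.
- We compute the threshold for balanced traffic. For uniform traffic with $k$ flows and at least six fields, we prove exact recovery and determine the number of random bits it needs up to a factor $\log\log k$.

Section II discusses earlier work. Section III presents the model, the general theorems and the decoder. Section IV evaluates the thresholds, and Section V concludes. The proofs are in Appendix VI.

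## II. Related work

**Flow decomposition.** Splitting a flow into the fewest weighted paths is NP-hard and APX-hard [3]. Parameterized and approximation algorithms are given in [4], [5], [6]. Their guarantees concern the number of paths, and do not say whether these are the paths that produced the data. Shao and Kingsford [7] use linear relations between edge values in a heuristic, an idea that our decoder shares. Network tomography [8] estimates rates on known routes from repeated observations, whereas we have one observation and unknown routes.

**Counter-based measurement.** Counter Braids [9] recover flow sizes from shared counters when the labels are supplied. Invertible Bloom lookup tables [10] and FlowRadar [11] also recover labels, by storing label sums in every cell. An activity graph has no such storage.

**Sparse recovery with generic weights.** Sudocodes [12] exploit the absence of accidental equalities, and use $O(k\log N)$ measurements for $k$ items among $N$. Lattice reduction recovers signals from very few measurements with high-precision random coefficients [13]. Nguyen and Stern [14] introduced the orthogonal lattice method for dense hidden subset sums, which we borrow for one version of our decoder.

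The closest guarantee is due to Jagabathula and Shah [15]. They recover a sparse distribution on permutations from its marginals when the weights satisfy no small integer relation and each permutation has an entry to itself. Here, this would require every flow to have a private edge. At our threshold for four fields, about 82% of the flows have none. To our knowledge, no sharp recovery threshold was known for activity graphs.

## III. Framework description

### A. Preliminaries and Notation

An activity graph has layers $l_0,\dots,l_f$, where $l_0$ is the host. The totals between $l_0$ and $l_1$ follow from the others, so we drop them. We call the remaining edges *counters*. They form $d=f-1$ *stages*. Throughout, $d\ge3$ is fixed. The illustration in [1] has $f=4$, hence $d=3$.

A *path* uses one counter in each stage, and we identify it with its 0/1 vector. A *bag* consists of $k$ flows with paths $P_1,\dots,P_k$ and positive integer sizes $w_1,\dots,w_k$. Its activity graph is
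$$y=Bw=\sum_i w_iP_i .$$
We write $V$ for the real span of the $P_i$, and $\nu=k-\dim V$ for their *nullity*. A path is *foreign* if it is none of the $P_i$.

A *decomposition* of $y$ is a set of distinct paths with positive real weights whose weighted sum is $y$. A set of distinct weighted paths *recovers* flow $i$ if it contains $P_i$ with weight exactly $w_i$.

Limits are taken as $k\to\infty$, and "whp" means with probability $1-o(1)$. Constants may depend on the traffic model.

TABLE I: Main symbols.

| Symbol | Description |
|---|---|
| $k$, $d$ | Numbers of flows and stages |
| $B$, $w$, $y$ | Path matrix, sizes, counter totals |
| $V$, $\nu$ | Span and nullity of the true paths |
| $\mu$ | Distribution of a path |
| $b$ | Random bits per size |

### B. Traffic Models

The paths are drawn independently from a distribution $\mu$, which depends on $k$. Given the paths, the sizes are independent, and none takes any value with probability above $2^{-b}$. Their distributions are otherwise arbitrary.

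Let $\mu(e)$ be the probability that a path uses counter $e$, and $\mu(e,e')$ the probability that it uses both $e$ and $e'$.

**Definition 1.** *(Diffuse traffic): $\mu$ is diffuse if $\max_e\mu(e)\le\Lambda/k$ for a constant $\Lambda\ge1$, and $\max_{e\ne e'}\mu(e,e')=o(1/k)$.*

The next definition describes when decoding *with labels* succeeds, with an arbitrarily small margin. A round of *peeling* removes every flow that has a counter used by no other remaining flow.

**Definition 2.** *(Solvable and peelable traffic): Draw $\lceil(1+\theta)k\rceil$ paths from $\mu$.*

- *$\mu$ is solvable if, for some fixed $\theta\in(0,1]$, their expected nullity is $o(k)$.*
- *$\mu$ is peelable if, for some fixed $\theta\in(0,1]$, the expected fraction left after $h$ rounds of peeling tends to $0$ as first $k\to\infty$ and then $h\to\infty$.*

A peeled flow takes part in no linear dependency, so peelable traffic is solvable.

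### C. Rigidity

**Definition 3.** *(Pinned flow): Let $U\supseteq V$ be a subspace. Flow $i$ is pinned in $U$ if $P_i$ is outside the span of the other flows and the foreign paths lying in $U$.*

If flow $i$ is pinned, every expression of $y$ as a linear combination of paths in $U$ gives $P_i$ the coefficient $w_i$.

**Theorem 1.** *Let $\mu$ be diffuse and solvable. For every $\varepsilon>0$ there is $\eta>0$ such that, for large $k$, the following holds with probability at least $1-\varepsilon$. In every subspace $U\supseteq V$ with $\dim U\le\dim V+\eta k$, all but $\varepsilon k$ flows are pinned.*

### D. Losslessness

Our main result says that knowing the labels does not move the threshold.

**Theorem 2.** *Let $\mu$ be diffuse.*

*(a) Suppose that $\mu$ is solvable. For every $\varepsilon>0$ there are $\eta,C>0$ such that, for large $k$ and $b\ge C\log k$, the following holds with probability at least $1-\varepsilon$. Every decomposition of the activity graph into at most $(1+\eta)k$ paths recovers all but $\varepsilon k$ flows. This remains true after an adversary who sees the bag adds up to $\eta k$ flows to the graph.*

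*(b) Suppose that $\mathbb E\nu\ge\delta k$ and that the sizes are uniform on $\{1,\dots,2^b\}$. Then every decoder, even one given all labels, misses at least $(\delta-(d+1)/b)k$ flows in expectation.*

The true bag is itself a decomposition, so part (a) applies to every minimum decomposition.

### E. Relation Decoder

Let $E$ be the set of counters with a positive total, and $m_0=|E|$. A *relation* is a vector $z\in\mathbb Z^E$ with $z\cdot y=0$. Algo. 1 collects relations and keeps the paths that satisfy all of them.

**Algorithm 1** Relation Decoder

Input: An activity graph $y$, and a length $s$ for the short version
Output: A set of weighted paths

1. Collect relations in one of two ways.
   - *Short version:* take all relations with $\|z\|_1\le s$.
   - *Lattice version:* compute an LLL-reduced basis [16] of the lattice of relations, and take its vectors of Euclidean norm at most $M=\sqrt{m_0}\,(2d)^{m_0/2}$.
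2. Let $U\subseteq\mathbb R^E$ be their orthogonal complement, and list the paths in $U$.
3. Solve the linear system expressing $y$ in these paths.
4. Return each path whose coefficient is uniquely determined and nonzero, with that coefficient.

Step 2 examines at most $k^d$ paths. For fixed $s$, both versions therefore run in polynomial time.

**Theorem 3.** *Let $\mu$ be diffuse.*

*(a) If $\mu$ is solvable and $b\ge Ck^2$ for a suitable constant $C$, the lattice version whp recovers all but $o(k)$ flows.*

*(b) If $\mu$ is peelable, then for every $\varepsilon>0$ there are constants $s,C$ such that, for large $k$ and $b\ge C\log k$, the short version recovers all but $\varepsilon k$ flows with probability at least $1-\varepsilon$.*

## IV. Threshold evaluation

### A. Evaluation setup

**Models.** A diffuse model is *balanced* if its $m$ counters all have probability $d/m$. Its *load* is $c=\lim k/m\in(0,\infty)$. In *uniform traffic*, the $f$ identifiers of a flow are independent and uniform among $r$ values. This model is balanced, with $m=dr^2$, because $\mu(e,e')\le r^{-3}$.

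**Baselines.** With labels and fully random hashing, peeling [17] and linear algebra [18], [19], [20] have the thresholds
$$p_d=\min_{x>0}\frac{x}{d(1-e^{-x})^{d-1}},\qquad c_d=\frac{\xi}{d(1-e^{-\xi})^{d-1}},$$
where $\xi>0$ solves $\xi(1-e^{-\xi})=d(1-e^{-\xi}-\xi e^{-\xi})$.

TABLE II: Thresholds, in flows per counter.

| Fields $f$ | Stages $d$ | $p_d$ | $c_d$ |
|---|---|---|---|
| 4 | 3 | 0.8185 | 0.9179 |
| 5 | 4 | 0.7723 | 0.9768 |
| 6 | 5 | 0.7018 | 0.9924 |

### B. Results and Discussions

**Theorem 4.** *Balanced traffic of load $c$ is peelable if $c<p_d$ and solvable if $c<c_d$. If $c>c_d$, then $\mathbb E\nu=\Omega(k)$.*

By Theorem 2, $c_d$ is thus the sharp threshold for recovering all but $o(k)$ flows when $b/\log k\to\infty$. It does not depend on the correlations between fields.

**Graphs and volumes.** The proofs of Theorems 1–4 use only that a path picks one counter per stage. They also apply when the counters are the node totals of the $f$ layers, which are the usual per-field volumes. For uniform traffic, volumes hold $c_ffr$ flows, while the activity graph holds $c_{f-1}(f-1)r^2$. This quantifies the advantage argued for in [1]. It also shows that, in this regime, publishing the graph discloses almost all flow records.

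**Exact recovery.** Suppose that one flow shares its beginning with a second flow and its end with a third, and that the two shared parts meet at a node. The three flows then typically admit another decomposition into three paths. The expected number of such triples has order $r^{5-f}$, which explains the condition on $f$ below.

**Theorem 5.** *Consider uniform traffic with $f\ge6$ and load $c<c_d$. There is a constant $C$ such that:*

*(a) If $b\ge C\log^2k$, then whp the bag is the only decomposition of $y$ into at most $k$ paths.*

*(b) If $b\ge Ck^2$, the lattice version of Algo. 1 whp returns the whole bag.*

*(c) If the sizes are uniform on $\{1,\dots,2^b\}$ with $b=o(\log^2k/\log\log k)$, every decoder whp fails to return the whole bag.*

## V. Conclusion and Future Work

For diffuse traffic with sufficiently random sizes, an activity graph preserves almost all flows up to the load at which a decoder given the labels would also fail.

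Our results are asymptotic and assume exact counters. The constants and the running-time exponent of the short decoder grow as $\varepsilon$ decreases. We leave open whether a polynomial-time decoder exists for loads between $p_d$ and $c_d$ when sizes have only polylogarithmically many bits. Another open case is traffic with heavily shared edges, which Definition 1 excludes.

## VI. Appendix

Two flows are *adjacent* if they share a counter. Let $N_R(i)$ be the set of flows within distance $R$ of flow $i$. The *incidence graph* joins each flow to its $d$ counters, and cycles refer to this graph. A *leaf* of a set $A$ of flows is a counter used by exactly one flow of $A$.

For a set $X$ of counters, define
$$Z(X)=\{i:\ a_i\ne0\text{ for some }a\in\mathbb R^k\text{ with }Ba\text{ zero outside }X\}.$$
These are the flows whose sizes the labelled linear system leaves undetermined when $X$ is erased. The set $Z(X)$ grows with $X$.

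**Lemma 1.** *Let $\mu$ be diffuse. Then*
$$\mathbb E|N_R(i)|^2\le(R+1)^3(d\Lambda)^{2R}.$$
*For fixed $t$, the expected number of cycles with at most $t$ flows is $o(k)$.*

*Proof.* In a breadth-first tree rooted at $i$, the routes to two members of $N_R(i)$ form a stem and two branches. There are at most $(R+1)^3$ such shapes, each with at most $2R$ flows besides $i$. Each of these flows has at most $k$ possible indices, and is adjacent to its parent with probability at most $d\Lambda/k$. This gives the first bound.

A cycle with $h\ge2$ flows has distinct counters $e_1,\dots,e_h$. The expected number of such cycles is at most
$$k^h\sum_{e_1,\dots,e_h}\mu(e_1,e_2)\cdots\mu(e_h,e_1)\le k^h\,d^2\,(d\Lambda/k)^{h-2}\,o(1/k)=o(k).$$
Here we bounded the last factor by its maximum, and used $\sum_{e'}\mu(e,e')\le d\mu(e)$ and $\sum_e\mu(e)=d$. □

The next lemma shows that no small erasure does much damage. Its deletion argument is in the spirit of the area theorem for erasure codes [21].

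**Lemma 2.** *Let $\mu$ be solvable with margin $\theta$. Fix $\eta\in(0,1)$, and set*
$$j=\lceil\eta k\rceil,\qquad t=\lceil(64d/\theta)\ln(e/\eta)\rceil .$$
*Then whp $|Z(X)|\le tj$ for all $X$ with $|X|\le2dj$.*

*Proof.* We may assume $tj<k$. Generate the bag by drawing $\lceil(1+\theta)k\rceil\le2k$ flows and deleting uniformly random flows, one at a time, until $k$ remain. Whp the initial nullity is at most $j$. Condition on such an initial list, and fix $X$.

At each step, consider the space of vectors $a$ on the remaining flows with $Ba$ zero outside $X$. Its initial dimension is at most $j+|X|\le3dj$. Its support only shrinks, and ends as $Z(X)$. Deleting a flow of the support lowers the dimension by one.

While the support has more than $tj$ flows, call a step a success if it deletes one of them. Afterwards, declare successes by independent coins of bias $tj/(2k)$. Every step succeeds with conditional probability at least $tj/(2k)$. The number of successes thus dominates a binomial variable of mean at least $\theta tj/2\ge 32dj$.

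If $|Z(X)|>tj$, every success lowered the dimension, so there were at most $3dj$ successes. By the Chernoff bound, this has probability at most
$$e^{-\theta tj/16}\le(e/\eta)^{-4dj}.$$
Only the at most $2dk$ counters of the initial list matter. They have at most $(e/\eta)^{2dj}$ subsets of size at most $2dj$, and a union bound finishes the proof. □

The third lemma is deterministic. It localizes every ambiguity created by enlarging $V$.

**Lemma 3.** *Let $j,t\ge1$ be integers such that $|Z(X)|\le tj$ whenever $|X|\le2dj$. Let $U\supseteq V$ satisfy $\dim U\le\dim V+j$. Then there is a set $Y$ of at most $3dtj$ counters with the following property.*

*Every flow that is not pinned in $U$ either meets $Y$, or belongs to a connected set $A$ of at most $t$ flows such that*
$$\sum_{i\in A}a_iP_i\ \text{ is zero outside }Y\cup Q \tag{1}$$
*for some foreign path $Q$ and some coefficients $a_i$ that are all nonzero.*

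*Proof.* Choose a set $J$ of at most $j$ paths that span, together with $V$, all paths in $U$. Start with $X$ equal to the set of their counters. While some path $Q$ satisfies $|Z(X\cup Q)\setminus Z(X)|>t$, add its counters to $X$.

After $j$ additions we would have $|X|\le2dj$ and $|Z(X)|>tj$, so the process stops earlier. Let $Y$ consist of the final $X$ and all counters of flows in $Z(X)$. Then $|Y|\le2dj+dtj\le3dtj$.

Write each foreign path $Q\in U$ as $Q=Ba^Q+g^Q$, with $g^Q\in\operatorname{span}J$. The vector $Ba^Q$ is zero outside $X\cup Q$. By the stopping rule, the set
$$A_Q=\operatorname{supp}(a^Q)\setminus Z(X)$$
has at most $t$ flows. Moreover, $\sum_{i\in A_Q}a^Q_iP_i$ is zero outside $Y\cup Q$. The connected components of $A_Q$ use disjoint counters, so each of them satisfies (1).

Now let flow $i$ be unpinned. There is a dependency $Ba+\sum_Q\gamma_QQ=0$, over foreign paths in $U$, with $a_i\ne0$. Then $B(a+\sum_Q\gamma_Qa^Q)$ lies in $\operatorname{span}J$, so it is zero outside $X$. Hence $a+\sum_Q\gamma_Qa^Q$ is supported in $Z(X)$. Either $i\in Z(X)$, and it meets $Y$, or $i\in A_Q$ for some $Q$. □

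We also use the following standard bound, in the style of Odlyzko [22]. Given the paths, every fixed subspace $V'$ satisfies
$$\Pr(y\in V')\le2^{-b(\dim(V+V')-\dim V')}. \tag{2}$$
To see this, choose a maximal set of flows that are independent modulo $V'$, and fix all other sizes. At most one choice of the remaining sizes puts $y$ in $V'$.

### Proof of Theorem 1

Let $\eta$ be small, take $j,t$ from Lemma 2, and assume its conclusion. Given $U$, take $Y$ from Lemma 3. For each counter of $Y$ used by the bag, choose one flow using it. This gives a set $T$ of at most $3dtj$ flows. Set $R=\lceil(d+1)\log_2(2t)\rceil$.

*Claim. Every unpinned flow is within distance $R$ of $T$, or within distance $t$ of a flow on a cycle with at most $t$ flows.*

This is clear for a flow meeting $Y$. Otherwise the flow, say $i$, belongs to a set $A$ as in (1), and we may assume that the incidence graph of $A$ is a tree. Since the coefficients in (1) are nonzero, all leaves of $A$ lie in $Y\cup Q$.

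The tree has $|A|$ vertices of degree $d$, so it has at least $2+(d-2)|A|$ leaves. If no flow of $A$ met $Y$, it would have at most $d$ leaves. Since $d\ge3$, this would force $A=\{i\}$ and $P_i=Q$, which is impossible because $Q$ is foreign.

Root the tree at $i$, and let $\rho$ be the least depth, counted in flows, of a flow meeting $Y$. Leaves attached to flows of smaller depth lie in $Q$. Hence at most $d$ of the depths $0,\dots,\rho-1$ carry a leaf. At any other such depth, each flow has at least $d-1\ge2$ children, so the number of flows at least doubles at the next depth. As $|A|\le t$, a run of depths without leaves has length at most $\log_2t$. Therefore
$$\rho\le d+(d+1)\log_2t\le R-1,$$
which proves the claim.

By Lemma 1 and Markov's inequality, with probability at least $1-\varepsilon/2$,
$$\sum_i|N_R(i)|^2\le k\,t^{C_0}/\varepsilon,$$
where $C_0$ depends only on $d$ and $\Lambda$. This event does not depend on $U$. By Cauchy–Schwarz, the number of flows within distance $R$ of $T$ is at most
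$$\Big(|T|\sum_i|N_R(i)|^2\Big)^{1/2}\le k\big(6d\,\eta\,t^{C_0+1}/\varepsilon\big)^{1/2}.$$
Since $t=O(\log(1/\eta))$, this is at most $\varepsilon k/2$ when $\eta$ is small enough.

With $\eta$ now fixed, Lemma 1 shows that whp only $o(k)$ flows lie on cycles with at most $t$ flows. The same Cauchy–Schwarz argument shows that whp only $o(k)$ flows are within distance $t$ of them. □

### Proof of Theorem 2

(a) Apply Theorem 1 with $\varepsilon/2$ to obtain $\eta_0\le\min(\varepsilon,1)$, and set $\eta=\eta_0/5$. Solvability gives $\nu\le\eta_0k/10$ whp. Condition on paths with both properties.

Let $V'$ be spanned by the paths of a decomposition and the injected paths. Then $y=Bw\in V'$ and $\dim V'\le(1+2\eta)k$.

Call such a span *far* if $\dim(V+V')>\dim V+\eta_0k$. In that case,
$$\dim(V+V')-\dim V'\ge\eta_0k-\nu-2\eta k\ge\eta_0k/2 .$$
Renaming counters that the bag does not use changes neither these dimensions nor the event $y\in V'$. Up to such renaming, there are at most $(3k)^{2dk}$ spans of at most $2k$ paths. By (2), the probability that some far span contains $y$ is at most
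$$(3k)^{2dk}\,2^{-b\eta_0k/2},$$
which is $o(1)$ for $b\ge(6d/\eta_0)\log_2k$.

If $V'$ is not far, all but $\varepsilon k/2$ flows are pinned in $V+V'$. Each pinned flow is recovered unless its path was also injected. Pinned flows have distinct paths, so this excludes at most $\eta k\le\varepsilon k/2$ more.

(b) Given $B$, the vector $y$ is determined by $k-\nu$ of its coordinates. A counter used by $h$ flows takes at most $h2^b$ values, and the numbers $h$ sum to $dk$. In bits,
$$H(y\mid B)\le b(k-\mathbb E\nu)+dk,$$
and hence $\sum_iH(w_i\mid y,B)\ge b\delta k-dk$. By Fano's inequality,
$$H(w_i\mid y,B)\le1+b\Pr(\text{flow }i\text{ is missed}).$$
Summing over $i$ gives the result. □

### Proof of Theorem 3

Call $z\in\mathbb Z^E$ *true* if $z^TB=0$. By (2), a fixed $z$ that is not true is a relation with probability at most $2^{-b}$. If all collected relations are true, then $U\supseteq V$ and Algo. 1 recovers every flow pinned in $U$.

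(a) By Hadamard's inequality, all minors of $B$ have absolute value at most $d^{m_0/2}$. Cramer's rule then gives $q=m_0-\dim V$ independent true relations of norm at most $\sqrt{m_0}\,d^{m_0/2}$.

We use [16, Proposition 1.12]: if a lattice of rank $n$ contains $q$ independent vectors of norm at most $L$, then the first $q$ vectors of a reduced basis have norm at most $2^{(n-1)/2}L$. The algorithm therefore collects at least $q$ independent relations.

There are at most $(2M+1)^{m_0}=2^{O(k^2)}$ integer vectors of norm at most $M$. For large $C$, whp all collected relations are true. Then $U=V$, and Theorem 1 applies with every $\varepsilon>0$.

(b) Take $\eta$ from Theorem 1 applied with $\varepsilon/3$. Call flow $i$ *good* if it is peeled within $h$ rounds and $|N_h(i)|\le D$. Deleting flows never delays peeling. By peelability, Lemma 1 and Markov's inequality, we can fix $h$ and then $D$ so that at most $\eta k/d$ flows are not good, with probability at least $1-\varepsilon/3$.

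For a flow $i$ peeled through counter $e$, define recursively
$$u_i=\mathbf 1_e-\sum_{i'\ne i:\ e\in P_{i'}}u_{i'} .$$
By induction, $u_i^TB$ is the $i$-th unit vector. If $i$ is good, the recursion has at most $h$ levels and each sum has at most $D-1$ terms. Thus $\|u_i\|_1\le D^{h-1}$.

For a counter $e\in E$ used only by good flows,
$$z_e=\mathbf 1_e-\sum_{i:\ e\in P_i}u_i$$
is a true relation with $\|z_e\|_1\le s:=D^h+1$. So it is collected.

Given $x\in U$, put $a_i=u_i\cdot x$ for good flows and $a_i=0$ otherwise. Since $z_e\cdot x=0$, the vector $x-Ba$ vanishes at every such counter $e$. At most $\eta k$ counters of $E$ remain, so $\dim U\le\dim V+\eta k$.

Finally, at most $(2dk+1)^s$ vectors satisfy $\|z\|_1\le s$. For $b\ge(s+1)\log_2k$, whp all collected relations are true, and Theorem 1 applies. □

### Proof of Theorem 4

We compare the bag with $k$ independent uniform $d$-subsets of $m$ points. For that model, the following facts are known [17]–[20].

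- If $c<c_d$, the corresponding equations over $\mathbb F_2$, with uniform right-hand sides, are whp satisfiable. A dependent system is satisfiable with probability at most $1/2$. So the vectors are whp independent over $\mathbb F_2$, and hence over $\mathbb R$.
- If $c>c_d$, the part that survives peeling whp has $\Omega(k)$ more sets than points. So the nullity is $\Omega(k)$.

*Local limit.* Explore the bag from one flow to a fixed depth. Given boundedly many exposed flows, an unexposed flow uses a newly queried counter with probability $(1+o(1))d/m$. Conditional on doing so, it uses any other specified counter with probability $o(1)$.

The neighborhood therefore converges in distribution to a tree in which each counter carries an independent Poisson$(dc)$ number of further flows. The comparison model has the same limit.

*Peeling.* In this tree, the root survives $h$ rounds with probability $(1-e^{-x_h})^d$, where
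$$x_1=dc,\qquad x_{h+1}=dc\,(1-e^{-x_h})^{d-1}.$$
The sequence decreases to a fixed point. For $c<p_d$, the only fixed point is $0$.

*Nullity.* We use the determinant argument of Lück [23]. Delete the rows of $B$ with more than $\Delta$ ones. This changes the nullity by at most $dk/\Delta$. For the resulting matrix $B_\Delta$, the integer matrix $G=B_\Delta^TB_\Delta$ has its spectrum in $[0,d\Delta]$.

A diagonal entry of a fixed power of $G$ is a bounded function of a neighborhood of fixed radius. Thus $\mathbb E\operatorname{tr}\varphi(G)/k$ differs by $o(1)$ between the two models for every polynomial $\varphi$. By uniform approximation, the same holds for $\varphi(x)=\max(0,1-x/\gamma)$, where $0<\gamma<1$.

The product of the nonzero eigenvalues of $G$ is a positive integer. So at most $k\ln(d\Delta)/\ln(1/\gamma)$ eigenvalues lie in $(0,\gamma]$, and $\operatorname{tr}\varphi(G)$ is within this amount of the nullity of $G$.

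Let $k\to\infty$, then $\gamma\to0$, then $\Delta\to\infty$. The expected nullities of the two models differ by $o(k)$. This proves the case $c>c_d$. For the other two statements, apply the above at load $(1+\theta)c$ with $\theta$ small. □

### Proof of Theorem 5

We first establish three properties, each holding whp.

*(i) For some constant $\eta>0$, every $X$ with $|X|\le2d\eta k$ satisfies $|Z(X)|\le2|X|$.*

Stages 1, 3 and 5 involve disjoint fields, so a flow picks its counters there independently. Suppose that $h$ flows have fewer than $h/2$ leaves. Then they use fewer than $7h/4$ distinct counters in these stages, so more than $5h/4$ of their $3h$ choices repeat an earlier one. The expected number of such sets is at most
$$\binom kh\,2^{3h}\,(h/r^2)^{5h/4}\le\big(C_1(h/k)^{1/4}\big)^h .$$
For a small constant $\delta$, the sum over $1\le h\le\delta k$ is $o(1)$.

By Theorem 4 and Lemma 2, we can choose $\eta$ so that $|Z(X)|\le\delta k$ for all $X$ in question. The set $Z(X)$ is the support of a single generic vector $a$ with $Ba$ zero outside $X$. Its leaves therefore lie in $X$, which gives (i). Taking $X=\emptyset$ shows that the paths are independent.

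*(ii) No foreign path is a linear combination of at most $4d$ flows.*

Consider such a combination of $h$ flows with nonzero coefficients. By (i), we may assume that the $h+1$ paths involved are distinct. Each of their counters, and hence each of their nodes, is used at least twice. Each layer thus contains at most $\lfloor(h+1)/2\rfloor$ of their nodes, which rules out $h\le2$.

The expected number of configurations with $v$ nodes in total is
$$O\big(r^v(k/r^f)^h\big)=O\big(r^{v-(f-2)h}\big).$$
For $h\ge4$, the bound $v\le f(h+1)/2$ makes the exponent at most $8-3f/2<0$.

For $h=3$, each stage has at most two counters. If every layer had two nodes, the union would consist of two disjoint paths and could not contain four distinct ones. So $v\le2f-1$, and the exponent is at most $5-f<0$.

*(iii) Every flow satisfies $|N_{4d}(i)|\le2\ln k$.*

Explore from $i$, stopping once more than $2\ln k$ flows are found. Until then, an unexposed flow uses a queried counter with conditional probability at most $2/r^2$. The exploration is dominated by $4d$ generations of a branching process with offspring distribution $\mathrm{Bin}(dk,2/r^2)$.

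Iterating the binomial moment generating function shows that the total size $S$ of these generations satisfies $\mathbb Ee^S=O(1)$. Hence $\Pr(S>2\ln k)=O(k^{-2})$, and a union bound gives (iii).

*Claim. For a constant $C_2$, every $U\supseteq V$ with $\dim U=k+j$ has at most $C_2j\ln k$ unpinned flows.*

For $j=0$, property (i) shows that a foreign path in $V$ would combine at most $2d$ flows, contrary to (ii). As the true paths are independent, all flows are pinned. For $j>\eta k$, the claim is trivial.

Otherwise, (i) lets us apply Lemma 3 with $t=4d$. Suppose that a set $A$ in (1) does not meet $Y$. Then $\sum_{i\in A}a_iP_i$ is nonzero and supported on $Q$. It has the same total in every stage, so it is a multiple of $Q$, contrary to (ii).

Choose one flow on each used counter of $Y$. Every unpinned flow is then within distance $4d$ of one of these at most $12d^2j$ flows. The claim follows from (iii).

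(a) Condition on paths satisfying the claim. Consider a decomposition into at most $k$ paths, with span $V'$, and put $j=\dim(V+V')-k$. It contains every flow pinned in $V+V'$, with the correct size. If $j=0$, it is the bag.

If $j\ge1$, its set of paths is obtained from the bag by removing at most $C_2j\ln k$ paths and adding at most as many. At most $k^d$ paths use only positive counters. So there are $\exp(O(j\log^2k))$ candidate sets, and this family does not depend on the sizes.

By (2), each candidate spans $y$ with probability at most $2^{-bj}$. For large $C$, the sum over all candidates and all $j\ge1$ is $o(1)$.

(b) The proof of Theorem 3(a) gives $U=V$ whp. This space contains no foreign path, and every flow is pinned in it.

(c) Let $q=\lfloor\ln r/(2\ln\ln r)\rfloor$, and fix a node of $l_{f-1}$. Each of its $r$ outgoing counters carries exactly $q$ flows with probability $r^{-1/2+o(1)}$. For two such counters, the joint probability is $1+o(1)$ times the product. By Chebyshev's inequality, whp $N=r^{1/2+o(1)}$ of them carry exactly $q$ flows.

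The first $f-2$ identifiers of these $qN$ flows are independent of this selection, so whp their prefixes are distinct. Reveal everything except which of the $N$ counters each of these flows uses. The possible assignments are equally likely and give distinct bags. Their number is
$$\frac{(qN)!}{(q!)^N}\ge\frac{N^{qN}}{(qN+1)^N}.$$
They produce at most $(q2^b)^N$ activity graphs. Any decoder therefore succeeds with conditional probability at most
$$\left(\frac{q\,2^b\,(qN+1)}{N^q}\right)^N .$$
This is $o(1)$, because $\log(N^q)=\Theta(\log^2k/\log\log k)$. □
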